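# A trichotomy of feasible sets for proximal methods with penalization in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gárciga Otero and Iusem analyze an interior proximal point method under a boundary condition on the regularizing function, H3(a), or under a weaker condition, H3(b), which is enforced by driving the regularization parameters to zero. We ask how fast H3(b) forces the parameters to decay when the function is chosen as well as possible. We consider closed convex sets with nonempty interior in a uniformly convex and uniformly smooth space, functions that are finite on the whole set, operators bounded by one, and parameters computed from the iteration index and the current iterate. There are exactly three answers, and the set alone decides among them. Constant parameters are possible, and H3(a) can be achieved, exactly when the facets cover the boundary and every union of facets is weakly sequentially closed. On the remaining sets with compact polar, geometric decay is unavoidable in the worst case, and any ratio below one can be guaranteed. On all other sets, including every bounded set in infinite dimension, no positive ratio can be guaranteed. The negative results concern H3(a) and H3(b); they do not assert that the method diverges.

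## 1 Introduction

Let $C$ be a closed convex set with nonempty interior in a reflexive Banach space $B$, and let $T:B\to\mathcal P(B^*)$ be maximal monotone. The problem VIP$(T,C)$ asks for $z\in C$ and $v\in T(z)$ with $\langle v,y-z\rangle\ge0$ for all $y\in C$. The proximal point method with penalization computes $x^{k+1}$ from

$$\lambda_k[f'(x^k)-f'(x^{k+1})]\in T(x^{k+1}),\tag{1}$$

where $f$ is a convex function with domain $C$ whose derivative blows up at $\partial C$. The scheme was studied in finite dimension in [4], [5], [12], in Hilbert spaces in [2], and in Banach spaces in [3], [7].

Outside the optimization case, Gárciga Otero and Iusem [7] handle solutions on $\partial C$ in two ways. The first uses a condition H3(a), taken from [3], and allows constant $\lambda_k$. They verify it for a function on polyhedra. For balls they know of no such function, and they introduce a weaker condition H3(b), which they meet by taking $\lambda_k\le d(x^k,\partial C)$. The regularization in (1) then fades away. They ask for functions on other sets, and for parameters bounded away from zero.

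We study a quantitative question which seems not to have been raised. *Given $C$, and with the best possible $f$, how fast must $\lambda_k$ decay in order to meet H3(b)?* One might expect a whole scale of answers, since $f'$ can blow up as slowly as one likes. We show that for operators bounded by one, and parameters of the form $\lambda_k=\rho_k(x^k)$, there are only three. In a uniformly convex and uniformly smooth space they are as follows (Theorem 3.12).

- **Type I.** The facets of $C$ cover $\partial C$, and every union of facets is weakly sequentially closed. Then $\lambda_k$ can be constant.
- **Type II.** $C$ is not of type I, but its polar is norm compact. Then geometric decay occurs for some problem, but any ratio $\theta<1$ can be guaranteed.
- **Type III.** The polar is not compact. Then, for every $\theta>0$, some problem gives $\lambda_k=O(\theta^k)$.

In particular, the best worst-case decay is never polynomial. The sets of type I are exactly those that carry a regularizing function satisfying H3(a). So the function missing in [7] for balls does not exist, in any dimension above one. On an infinite dimensional ball, decay faster than every geometric sequence is in fact the generic behavior (Theorem 4.3).

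The closest earlier result is due to Pauwels [10]. For a continuous Legendre function on a compact convex body in $\mathbb R^n$, he proved that Bregman's condition "$x^k\to w$ implies $D_f(w,x^k)\to0$" holds exactly when the body is a polytope. Its failure for the usual function on the disc was also noticed in [1], and functions on nonpolyhedral sets were studied in [8] under other hypotheses. We borrow two ideas from [10]. Chords through the interior make $D_f$ blow up, and the reflection $x\mapsto 2x-w$ controls it; the argument in [10] for the latter relies on [13]. Our Theorem 3.8 treats a weaker condition, needs neither compactness of $C$ nor continuity of $f$, and holds in infinite dimension. There, being locally a polyhedron is neither necessary nor sufficient (Example 4.2). We know of no earlier counterpart of the decay rates, or of the division into types II and III.

Section 2 fixes the hypotheses and the algorithm. Section 3.1 describes the three types of sets, and Section 3.2 constructs a regularizing function on each set. Section 3.3 determines where H3(a) and weak continuity of $f'$ are possible, and Section 3.4 proves the trichotomy. Section 4 treats polyhedra, related sets and balls. Section 5 gives conclusions and open issues.

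## 2 Preliminaries

Throughout, $B$ is a real reflexive Banach space, and $C\ne B$ is a closed convex subset with nonempty interior. After a translation, $C$ contains a closed ball $B[0,r]$ with $r>0$. We write $\to$ for strong and $\rightharpoonup$ for weak convergence.

Let $\mathcal F(C)$ be the class of convex lower semicontinuous functions $f:B\to\mathbb R\cup\{\infty\}$ with $\operatorname{dom}f=C$ that are Gâteaux differentiable on $\operatorname{int}C$. They are continuous on $\operatorname{int}C$ and bounded below on bounded sets. The Bregman distance is

$$D_f(y,x)=f(y)-f(x)-\langle f'(x),y-x\rangle,\qquad y\in C,\ x\in\operatorname{int}C.$$

We keep the labels of [7] for the hypotheses. All sequences in this list lie in $\operatorname{int}C$.

**H1:** $D_f(w,\cdot)$ has bounded level sets for each $w\in C$.

**H2:** If $\{x^k\}$ is bounded and $D_f(y^k,x^k)\to0$, then $x^k-y^k\to0$.

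**H3(a):** $D_f(w,x^k)-D_f(w,y^k)\to0$ whenever

$$x^k\rightharpoonup w,\qquad y^k\rightharpoonup w,\qquad D_f(y^k,x^k)\to0.\tag{2}$$

**H3(b):** For each bounded $\{x^k\}$ with $d(x^k,\partial C)\to0$, there is a bounded sequence of numbers $\rho_k>0$ such that (2) implies

$$\limsup_k\rho_k\,[D_f(w,x^k)-D_f(w,y^k)]\le0.\tag{3}$$

**H3(c):** $f'$ is uniformly continuous on each bounded $M\subset\operatorname{int}C$ with $d(M,\partial C)>0$.

**H4:** $f'$ maps $\operatorname{int}C$ onto $B^*$.

**H5:** If $x^k\rightharpoonup x\in\operatorname{int}C$, then $f'(x^k)\rightharpoonup f'(x)$.

**H6:** If $\{x^k\}$ is bounded and $d(x^k,\partial C)\to0$, then $D_f(w,x^k)\to\infty$ for each $w\in\operatorname{int}C$.

We have stated H2 and H5 in sequential form. In [7], the point $w$ of H3(b) need only be a weak cluster point of $\{x^k\}$, which makes no difference under H2.

**Definition 2.1.** A *regularizing function* for $C$ is an $f\in\mathcal F(C)$ satisfying H1, H2, H3(c), H4 and H6.

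Together with H3(b), these are the assumptions on $f$ in the convergence theorem [7, Theorem 4.6].

Fix $\sigma\in[0,1)$. A *run* of the inexact algorithm of [7] consists of points $x^k,\tilde x^k\in\operatorname{int}C$ and $v^k\in T(\tilde x^k)$, $k\ge0$, such that

$$f'(x^{k+1})=f'(x^k)-\lambda_k^{-1}v^k,\qquad D_f(\tilde x^k,x^{k+1})\le\sigma D_f(\tilde x^k,x^k).\tag{4}$$

The choice $\tilde x^k=x^{k+1}$ gives (1). If the algorithm stops, we repeat its last point.

**Proposition 2.2** ([7, Propositions 3.2 and 3.3])**.** *Let $f$ be a regularizing function, let $T$ be maximal monotone with domain $B$, and let the parameters $\lambda_k>0$ be bounded. Then each step (4) can be carried out. If $z$ solves VIP$(T,C)$, then every run satisfies $\langle v^k,\tilde x^k-z\rangle\to0$ and $x^k-\tilde x^k\to0$.*

In [7, Theorem 4.6] one takes $\lambda_k=\rho_k$, so $\rho_k$ must be available at step $k$. We consider the following way of providing it.

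**Definition 2.3.** A *rule* is a uniformly bounded sequence of functions $\rho_k:\operatorname{int}C\to(0,\infty)$. It is *admissible* for $f$ if the numbers $\rho_k(x^k)$ satisfy (3) whenever (2) holds and $d(x^k,\partial C)\to0$. A run *follows* the rule if $\lambda_k=\rho_k(x^k)$ for all $k$.

No continuity is required of $\rho_k$. The rule used in [7] for the unit ball is $\rho_k(x)=1-\|x\|$.

The next lemma is a variant of [7, Lemma 3.1].

**Lemma 2.4.** *Let $f\in\mathcal F(C)$ satisfy H6.*

*i) If $\{x^k\}\subset\operatorname{int}C$ is bounded and $d(x^k,\partial C)\to0$, then $\|f'(x^k)\|_*\to\infty$.*

*ii) $\partial f(z)=\emptyset$ for all $z\in\partial C$.*

*Proof.* Item (i) follows from $D_f(0,x)\le f(0)-f(x)+\|f'(x)\|_*\|x\|$. For (ii), suppose that $v\in\partial f(z)$. Monotonicity gives $\langle f'(tz),z\rangle\le\langle v,z\rangle$ for $0<t<1$. Then $D_f(0,tz)$ stays bounded as $t\uparrow1$, contrary to H6. □

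## 3 The trichotomy

### 3.1 Three types of feasible sets

The polar $C^\circ=\{v\in B^*:\langle v,x\rangle\le1\ \forall x\in C\}$ is bounded and weakly compact. The gauge $p(x)=\max_{v\in C^\circ}\langle v,x\rangle$ is continuous and sublinear, with $\operatorname{int}C=\{p<1\}$ and $\partial C=\{p=1\}$. A *facet* is a set $C\cap H$, where $H$ is a supporting hyperplane, which has nonempty interior relative to $H$.

**Definition 3.1.** $C$ is of *type I* if $\partial C$ is the union of the facets and every union of facets is weakly sequentially closed. It is of *type II* if it is not of type I and $C^\circ$ is norm compact. It is of *type III* if $C^\circ$ is not norm compact.

The next two propositions show that the types are mutually exclusive and do not depend on the choice of origin.

**Proposition 3.2.** *The following are equivalent.*

*i) $C^\circ$ is norm compact.*

*ii) If $w\in\operatorname{int}C$ and $u^k\rightharpoonup0$, then $w+u^k\in\operatorname{int}C$ for large $k$.*

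*iii) No sequence in $\partial C$ converges weakly to an interior point.*

*Proof.* A weakly null sequence tends to zero uniformly on compact subsets of $B^*$. So (i) gives $p(u^k)\to0$, and (ii) follows from $p(w+u^k)\le p(w)+p(u^k)$. Clearly (ii) implies (iii).

If (i) fails, there are $v_k\in C^\circ$ and $\varepsilon>0$ with $v_k\rightharpoonup v$ and $\|v_k-v\|_*>\varepsilon$. Take unit vectors $x^k$ with $\langle v_k-v,x^k\rangle>\varepsilon$. Along a subsequence, $u^k=x^k-x\rightharpoonup0$ for some $x$. For large $k$,

$$p(u^k)\ge\langle v_k,u^k\rangle=\langle v_k-v,x^k\rangle-\langle v_k-v,x\rangle+\langle v,u^k\rangle\ge\varepsilon/2.$$

The boundary points $u^k/p(u^k)$ then converge weakly to $0$, so (iii) fails. □

**Proposition 3.3.** *$C$ is of type I if and only if*

$$z^k\in\partial C,\ \ z^k\rightharpoonup w\quad\Longrightarrow\quad[w,z^k]\subset\partial C\ \text{ for large }k.\tag{5}$$

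*In this case $C^\circ$ is norm compact, and*

$$x^k\in\operatorname{int}C,\ \ x^k\rightharpoonup w\quad\Longrightarrow\quad2x^k-w\in C\ \text{ for large }k.\tag{6}$$

*Proof.* Let $C$ be of type I, and suppose that (5) fails. Along a subsequence, $[w,z^k]\not\subset\partial C$ for all $k$. Choose facets $F_k\ni z^k$. None of them contains $w$, so their union is not weakly sequentially closed, a contradiction.

Assume now (5). By separation, each segment in $\partial C$ lies in a supporting hyperplane. Let $F_k=C\cap H_k$ be facets and let $F_k\ni z^k\rightharpoonup w$. Moving $z^k$ by at most $1/k$, we may assume that it lies in the interior of $F_k$ relative to $H_k$. Then $H_k$ is the only supporting hyperplane through $z^k$, and (5) gives $w\in F_k$ for large $k$. Hence every union of facets is weakly sequentially closed.

It remains to show that the union of all facets is dense in $\partial C$. Since $B$ is reflexive, $p$ is differentiable on a dense set [11]. By homogeneity, the points $w\in\partial C$ with a unique supporting hyperplane $H=\{\langle v,\cdot\rangle=1\}$ are dense in $\partial C$. For such a $w$, (5) shows that all points of $\partial C$ near $w$ lie in $H$. If $x\in H$ is near $w$, then the boundary point $x/p(x)$ lies in $H$, so $p(x)=1$. Thus $C\cap H$ is a facet containing $w$, and $C$ is of type I.

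Finally, (5) implies Proposition 3.2(iii). If (6) fails, then along a subsequence $z^k=w+s_k(x^k-w)\in\partial C$ for some $s_k\in(1,2)$. We have $z^k\rightharpoonup w$, while $[w,z^k]$ contains the interior point $x^k$. This contradicts (5). □

### 3.2 A regularizing function for every feasible set

In this subsection $B$ is uniformly convex and uniformly smooth. Fix $q>1$ and let $f_0=\|\cdot\|^q/q$. By [6, Proposition 2], $f_0$ satisfies H1 and H2 on $B$, and $f_0'$ is uniformly continuous on bounded sets. We use the familiar device of summing smoothed penalties. Put

$$C_j=(1-4^{-j})C,\qquad d_j(x)=d(x,C_j),\qquad \beta=\sum_{j\ge1}8^jd_j^2,\qquad f=f_0+\beta.\tag{7}$$

**Proposition 3.4.** *Let $B$ be uniformly convex and uniformly smooth, and take $f$ as in (7).*

*i) $f$ is a regularizing function for $C$.*

*ii) If $C$ is of type I, then $f$ satisfies H3(a).*

*iii) If $C^\circ$ is norm compact and $f_0'$ is weakly sequentially continuous, then $f$ satisfies H5.*

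*Proof.* i) For $x\in C$ we have $d_j(x)\le4^{-j}\|x\|$, so the series converges uniformly on bounded subsets of $C$. For $x\notin C$ it diverges, because $d_j(x)\ge d(x,C)>0$. Thus $f$ is convex and lower semicontinuous, with domain $C$.

Let $M\subset\operatorname{int}C$ be bounded, with $d(M,\partial C)>2s>0$. Then $M+B[0,2s]\subset C$, and therefore

$$M+B[0,s]\subset C_j\quad\text{for all large }j.\tag{8}$$

So the series is a finite sum near $M$.

Consider one term $b=d_j^2$. Let $\|x\|\le R$ and $\|h\|=t\le1$, and let $c$ be the point of $C_j$ nearest to $x$. Then $\|x-c\|\le R$ and

$$b(x+h)+b(x-h)-2b(x)\le\|x-c+h\|^2+\|x-c-h\|^2-2\|x-c\|^2\le t\,\omega_R(t),$$

where $\omega_R(t)\to0$ as $t\to0$, by uniform smoothness. Let $L$ be a Lipschitz constant of $b$ on $B[0,R+1]$. For $\|y\|\le R$, $\xi\in\partial b(x)$ and $\eta\in\partial b(y)$,

$$\langle\xi-\eta,h\rangle\le b(x+h)-b(x)+b(y-h)-b(y)\le t\,\omega_R(t)+2L\|x-y\|.$$

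Hence $\|\xi-\eta\|_*\le\omega_R(t)+2L\|x-y\|/t$. So $b$ is differentiable and $b'$ is uniformly continuous on bounded sets. With (8), this gives $f\in\mathcal F(C)$ and H3(c). Conditions H1 and H2 follow from $D_f\ge D_{f_0}$.

For H6, let $w\in\operatorname{int}C$. By (8) there is $s>0$ with $B[w,s]\subset C_j$ for all large $j$. Fix such a $j$, and take $x\in\operatorname{int}C\setminus C_j$ and $\xi\in\partial d_j(x)$, so that $\|\xi\|_*=1$. The subgradient inequality on $B[w,s]$ gives $\langle\xi,x-w\rangle\ge d_j(x)+s$. Therefore

$$D_f(w,x)\ge8^j\big[2d_j(x)\langle\xi,x-w\rangle-d_j(x)^2\big]\ge2s\,8^jd_j(x).$$

Since $C_j+4^{-j}B[0,r]\subset C$, we have $d_j\ge4^{-j}r$ on $\partial C$. So $d(x^k,\partial C)\to0$ implies $\liminf_kD_f(w,x^k)\ge2^{j+1}sr$ for all large $j$. This proves H6.

For each $v\in B^*$, the coercive function $f-\langle v,\cdot\rangle$ has a minimizer. By Lemma 2.4(ii) it is an interior point, which proves H4.

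Before proving (ii) and (iii), we show that $\beta$ is weakly sequentially continuous on $C$ when $C^\circ$ is compact. Let $x^k\rightharpoonup x$ in $B$ and $c\in\operatorname{int}C$. By Proposition 3.2, $c+x^k-x\in C$ for large $k$, so $\limsup_kd(x^k,C)\le\|x-c\|$. Taking the infimum over $c$ and using weak lower semicontinuity, we get $d(x^k,C)\to d(x,C)$. By scaling, each $d_j$ is weakly sequentially continuous. The claim follows from the uniform convergence of the series.

ii) Assume (2). By (6) and the gradient inequality at $x^k$, for large $k$,

$$0\le D_\beta(w,x^k)\le\beta(w)-2\beta(x^k)+\beta(2x^k-w).$$

The right side tends to $0$. In the same way, $D_\beta(w,y^k)\to0$. Also $x^k-y^k\to0$ by H2, so

$$D_{f_0}(w,x^k)-D_{f_0}(w,y^k)=D_{f_0}(y^k,x^k)+\langle f_0'(x^k)-f_0'(y^k),y^k-w\rangle\to0.$$

iii) Let $x^k\rightharpoonup x\in\operatorname{int}C$ and $h\in B$, and take $t>0$ with $x+th\in\operatorname{int}C$. By Proposition 3.2, $x^k+th\in C$ for large $k$. Hence

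$$\limsup_k\langle\beta'(x^k),h\rangle\le\lim_k\frac{\beta(x^k+th)-\beta(x^k)}t=\frac{\beta(x+th)-\beta(x)}t.$$

Letting $t\downarrow0$, and then replacing $h$ by $-h$, we get $\beta'(x^k)\rightharpoonup\beta'(x)$. □

### 3.3 The boundary conditions H3(a) and H5

We now turn to arbitrary functions. For $f\in\mathcal F(C)$, let $G_f$ be the set of points of $\partial C$ at which $f|_C$ is norm continuous.

**Lemma 3.5.** *$G_f$ is a dense $G_\delta$ subset of $\partial C$.*

*Proof.* The function $f|_{\partial C}$ is finite and lower semicontinuous on a complete metric space. By Baire's theorem, its points of continuity form a dense $G_\delta$ set. Let $z$ be one of them, and let $x\to z$ in $C$. Then $p(x)\to1$ and

$$f(x)\le p(x)f\big(x/p(x)\big)+(1-p(x))f(0)\to f(z).$$

With lower semicontinuity, this gives $z\in G_f$. □

**Lemma 3.6.** *If $C$ is not of type I, there are $w\in C$ and points $z^j$ such that*

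$$z^j\in G_f,\qquad z^j\rightharpoonup w,\qquad (w+z^j)/2\in\operatorname{int}C.\tag{9}$$

*If $C$ is of type III, one can take $w\in\operatorname{int}C$.*

*Proof.* A segment in $C$ which is not contained in $\partial C$ has an interior midpoint. So Propositions 3.3 and 3.2 give such points with $z^j\in\partial C$. The midpoint condition is open in $z^j$. By Lemma 3.5 we can preserve it while moving $z^j$ into $G_f$ by less than $1/j$. □

The next lemma is the source of all the lower bounds. It says that near the boundary, a move of negligible Bregman length removes half of $D_f(w,\cdot)$. Limits $x\to z$ are taken within $\operatorname{int}C$.

**Lemma 3.7.** *Let $f\in\mathcal F(C)$ satisfy H6. For $z\in G_f$ and $w\in C$ with $(w+z)/2\in\operatorname{int}C$, put*

$$\gamma(w,z)=\liminf_{x\to z}\frac{D_f(w,x)}{\|f'(x)\|_*}.$$

*i) We have $0<\gamma(w,z)<\infty$, and $D_f(w,x)\to\infty$ as $x\to z$. If $w\in\operatorname{int}C$, then $\inf_{z\in G_f}\gamma(w,z)>0$.*

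*ii) Given $\varepsilon>0$, for each $x\in\operatorname{int}C$ close enough to $z$ there is $y\in\operatorname{int}C$ with*

$$\|y-x\|\le\varepsilon,\qquad D_f(y,x)\le\varepsilon,\qquad D_f(w,y)\le\tfrac12D_f(w,x).$$

*Proof.* i) By Lemma 2.4, $\|f'(x)\|_*\to\infty$ as $x\to z$. It follows that $\gamma(w,z)\le\|z-w\|$. Choose $s,K>0$ with $f\le K$ on $B[(w+z)/2,s]$. For $\|x-z\|\le s$ and $\|u\|\le1$, this ball contains $(w+x+su)/2$, so

$$\tfrac12\langle f'(x),w-x+su\rangle\le K-f(x).$$

Taking the supremum over $u$, we obtain

$$s\|f'(x)\|_*\le D_f(w,x)+2K-f(x)-f(w).$$

Hence $\gamma(w,z)\ge s$ and $D_f(w,x)\to\infty$. If $w$ is interior, choose instead $s,K$ with $f\le K$ on $B[w,s]$. The same argument gives $s\|f'(x)\|_*\le D_f(w,x)+K-f(w)$, and now $s$ does not depend on $z$.

ii) Put $\Delta=D_f(w,x)$, $t=\varepsilon/\Delta$ and $y=x+t(w-x)$. As $x\to z$ we have $t\to0$, so $y\in\operatorname{int}C$ and $y\to z$. Convexity of $D_f(\cdot,x)$ gives $D_f(y,x)\le t\Delta=\varepsilon$. Since $y-w=\frac{1-t}t(x-y)$ and $\langle f'(y),x-y\rangle\le f(x)-f(y)$,

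$$D_f(w,y)\le f(w)-f(y)+\frac{\Delta}{\varepsilon}\,|f(x)-f(y)|.$$

Both $f(x)$ and $f(y)$ tend to $f(z)$, because $z\in G_f$. So the right side is $o(\Delta)$. □

**Theorem 3.8.** *Let $f\in\mathcal F(C)$ satisfy H6.*

*i) If $f$ satisfies H3(a), or merely H3(b) with each sequence $\{\rho_k\}$ bounded away from zero, then $C$ is of type I.*

*ii) If $f$ satisfies H5, then $C$ is of type I or II.*

*Conversely, if $B$ is uniformly convex and uniformly smooth, then each set of type I has a regularizing function satisfying H3(a). If $B$ is a Hilbert space or $\ell_q$ with $1<q<\infty$, then each set of type I or II has one satisfying H5.*

*Proof.* i) Suppose that $C$ is not of type I, and take $w$ and $z^j$ as in (9). By Lemma 3.7 there are $x^j,y^j\in\operatorname{int}C$ such that $\|x^j-z^j\|$, $\|y^j-x^j\|$ and $D_f(y^j,x^j)$ are at most $1/j$, and

$$D_f(w,x^j)-D_f(w,y^j)\ge j.$$

These sequences satisfy (2), and $d(x^j,\partial C)\to0$. So H3(a) fails, and (3) forces $\rho_j\to0$.

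ii) If $C$ is of type III, take $z^k\in\partial C$ with $z^k\rightharpoonup w\in\operatorname{int}C$. The interior points $x^k=(1-1/k)z^k$ converge weakly to $w$. By Lemma 2.4, $\{f'(x^k)\}$ is unbounded, so H5 fails.

The converse statements follow from Proposition 3.4. For the last one, $f_0'$ is the identity in a Hilbert space when $q=2$. In $\ell_q$ it is the weakly sequentially continuous map $(x_n)\mapsto(|x_n|^{q-1}\operatorname{sign}x_n)$. □

### 3.4 Decay of the regularization parameters

Admissibility is governed by the product $\rho_k(x)\|f'(x)\|_*$. We give a sufficient condition and then a necessary one.

**Proposition 3.9.** *Let $f$ be a regularizing function. A rule is admissible if $\rho_k(x^k)\|f'(x^k)\|_*\to0$ for every bounded $\{x^k\}\subset\operatorname{int}C$ with $d(x^k,\partial C)\to0$. If $C^\circ$ is norm compact, it suffices that these products be bounded for every such sequence.*

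*Proof.* Let $u^k=x^k-w\rightharpoonup0$ and $d(x^k,\partial C)\to0$. Then $\|f'(x^k)\|_*\to\infty$. The bracket in (3) is at most

$$D_f(w,x^k)=f(w)-f(x^k)+\langle f'(x^k),u^k\rangle,$$

which is $O(\|f'(x^k)\|_*)$. This proves the first assertion.

For the second, we show that $D_f(w,x^k)=o(\|f'(x^k)\|_*)$. Fix $R>0$. By Proposition 3.2, $Ru^k\in\frac12C$ for large $k$. Bounded convex subsets of $\frac12C$ lie at distance at least $r/2$ from $\partial C$. By H3(c), $f'$ and hence $f$ are bounded on them. Thus $f(Ru^k)$ is bounded for large $k$. With $K=\sup_k\|x^k\|$, the gradient inequality gives

$$R\langle f'(x^k),u^k\rangle\le f(Ru^k)-f(x^k)+K\|f'(x^k)\|_*.$$

Hence $\limsup_kD_f(w,x^k)/\|f'(x^k)\|_*\le K/R$, and $R$ is arbitrary. □

For a rule and a point $z\in\partial C$, define

$$\kappa(z)=\limsup_{k\to\infty,\ x\to z}\rho_k(x)\|f'(x)\|_*\in[0,\infty].$$

**Proposition 3.10.** *Let $f\in\mathcal F(C)$ satisfy H6, let the rule be admissible, and let $w$ and $z^j$ satisfy (9). Then $\kappa(z^j)<\infty$ for large $j$. If $w\in\operatorname{int}C$, then $\kappa(z^j)\to0$.*

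*Proof.* By Lemma 3.7(i), it suffices to show that $\gamma(w,z^j)\kappa(z^j)\to0$. Otherwise, along a subsequence, these products exceed some $2c>0$. Then, for each $j$,

$$\limsup_{k\to\infty,\ x\to z^j}\rho_k(x)D_f(w,x)>2c.$$

So we can choose indices $k_1<k_2<\cdots$ and points $a^j\in\operatorname{int}C$ with

$$\|a^j-z^j\|\le1/j,\qquad\rho_{k_j}(a^j)D_f(w,a^j)>2c.$$

We take $a^j$ so close to $z^j$ that Lemma 3.7(ii) applies with $\varepsilon=1/j$, and call the resulting point $b^j$. Set $x^k=a^j$ and $y^k=b^j$ for $k_{j-1}<k\le k_j$, where $k_0=-1$. Then (2) holds and $d(x^k,\partial C)\to0$. At each index $k_j$ the expression in (3) exceeds $c$, which contradicts admissibility. □

The next lemma turns a bound on $\kappa$ into a rate.

**Lemma 3.11.** *Suppose that a run follows a rule, and that $x^k\to z\in\partial C$ with $\kappa(z)<\infty$. Suppose also that $\langle v^k,u\rangle\le-a$ for large $k$, where $\|u\|=1$ and $a>0$. Then*

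$$\limsup_k\lambda_k^{1/k}\le\frac{\kappa(z)}{\kappa(z)+a}.$$

*Proof.* Let $S_k=\sum_{i<k}\lambda_i^{-1}$. Since the rule is bounded, $S_k\to\infty$. By (4),

$$\|f'(x^k)\|_*\ge\langle f'(x^k),u\rangle\ge aS_k-O(1).$$

Hence $\limsup_k\lambda_kS_k\le\kappa(z)/a$. Fix $m>\kappa(z)/a$. For large $k$ we have $\lambda_k\le m/S_k$, and so

$$S_{k+1}=S_k+\lambda_k^{-1}\ge(1+1/m)S_k.$$

It follows that $\lambda_k=O\big((m/(m+1))^k\big)$. Now let $m\downarrow\kappa(z)/a$. □

Multiplying $T$ and all $\lambda_k$ by the same constant does not change the iterates, so rates require a normalization. A *unit problem* is a solvable VIP$(T,C)$ in which $T$ is maximal monotone, has domain $B$, and takes its values in the unit ball of $B^*$.

**Theorem 3.12.** *Let $B$ be uniformly convex and uniformly smooth. Then $C$ has regularizing functions, and exactly one of the following cases occurs. In each statement, runs follow the rule in question.*

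*i) $C$ is of type I. For the function (7), every rule is admissible, including the constant ones.*

*ii) $C$ is of type II. Let $f$ be any regularizing function.*

- *(a) For each admissible rule there are $\theta\in(0,1)$ and a unit problem all of whose runs satisfy $\lambda_k=O(\theta^k)$.*
- *(b) For each $\theta\in(0,1)$ there is an admissible rule such that all runs on unit problems satisfy $\lambda_k\ge c\,\theta^{k+1}$.*

*iii) $C$ is of type III. Let $f$ be any regularizing function.*

- *(a) For each admissible rule and each $\theta\in(0,1)$ there is a unit problem all of whose runs satisfy $\lambda_k=O(\theta^k)$.*
- *(b) For each sequence $\{\theta_k\}\subset(0,1)$ tending to $0$, however slowly, there is an admissible rule such that all runs on unit problems satisfy $\lambda_k\ge c\,\theta_0\theta_1\cdots\theta_k$.*

*Here $c=(1+\|f'(x^0)\|_*)^{-1}$.*

*Proof.* The existence statement and (i) follow from Proposition 3.4.

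We prove the two statements (b) together, putting $\theta_k=\theta$ in case (ii). The rule

$$\rho_k(x)=\frac{\theta_k}{(1-\theta_k)(1+\|f'(x)\|_*)}\tag{10}$$

is admissible by Proposition 3.9. Let $N_k=1+\|f'(x^k)\|_*$. On a unit problem, (4) gives $N_{k+1}\le N_k+\lambda_k^{-1}=N_k/\theta_k$. Therefore

$$\lambda_k\ge\theta_k/N_k\ge\theta_0\cdots\theta_k/N_0.$$

For the statements (a), take $z\in\partial C$. Choose $\nu\in B^*$ with $\|\nu\|_*=1$ and $\langle\nu,x-z\rangle\le0$ on $C$, and a unit vector $u$ with $\langle\nu,u\rangle=1$. Define

$$g_z(x)=\tfrac13\|x-z\|-\tfrac23\langle\nu,x-z\rangle,\qquad T_z=\partial g_z.$$

Every value $v$ of $T_z$ satisfies $\|v\|_*\le1$ and $\langle v,u\rangle\le-1/3$. On $C$ we have $g_z(x)\ge\|x-z\|/3$, and $g_z(z)=0$. So VIP$(T_z,C)$ is a unit problem with solution $z$. In any run,

$$\tfrac13\|\tilde x^k-z\|\le g_z(\tilde x^k)\le\langle v^k,\tilde x^k-z\rangle.$$

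Proposition 2.2 now gives $x^k\to z$. If $\kappa(z)<\infty$, Lemma 3.11 yields

$$\limsup_k\lambda_k^{1/k}\le\frac{3\kappa(z)}{3\kappa(z)+1}.\tag{11}$$

By Lemma 3.6 and Proposition 3.10, in case (ii) there is a point $z$ with $\kappa(z)<\infty$. In case (iii) there are points with $\kappa(z)$ arbitrarily small. Both statements (a) follow from (11). □

The operators $T_z$ are subdifferentials of continuous convex functions, so they belong to the pseudo- and paramonotone class of [7, Theorem 4.6]. The theorem also shows that the hypotheses on $f$ in that result, including H3(b), can be met on every $C$ in these spaces.

## 4 Particular examples

### 4.1 Polyhedra and related sets

In finite dimension there are no sets of type III, and the sets of type I are the boundedly polyhedral sets of Klee [9]. This is essentially classical, and we include a short proof.

**Proposition 4.1.** *A set $C\subset\mathbb R^n$ is of type I if and only if $C\cap Q$ is a polytope for every cube $Q$ centered at $0$.*

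*Proof.* Assume that these intersections are polytopes. Near a given point $w$, the set $C$ is then described by finitely many linear inequalities. An inequality which is active at a point close to $w$ is also active at $w$. This gives (5).

Conversely, let $C$ be of type I and $w\in C\cap Q$. By (6) and density of $\operatorname{int}C$, we have $2x-w\in C$ for all $x\in C$ near $w$. The cube has the same property. So no point $x\ne w$ near $w$ is extreme in $C\cap Q$. By compactness, $C\cap Q$ has finitely many extreme points. □

In $\mathbb R^n$, Bregman's condition implies H3(a). So Theorem 3.8(i) and Proposition 4.1 recover the implication in [10] that the body must be a polytope. The picture changes in infinite dimension.

**Example 4.2.**

i) Every bounded $C$ in an infinite dimensional space is of type III, because $C^\circ$ contains a ball. No function in $\mathcal F(C)$ satisfying H6 can then satisfy H3(a) or H5.

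ii) Let $C=\{x\in\ell_2:|x_n|\le a_n\ \forall n\}$ with $\inf_na_n>0$. Each boundary point lies on a hyperplane $x_n=\pm a_n$, and $C$ agrees with a polyhedron in a norm neighborhood of each point. If $a_n\to\infty$, each bounded set meets finitely many of these hyperplanes, and $C$ is of type I. Otherwise a subsequence of the boundary points $a_ne_n$ is weakly null, and $C$ is of type III.

iii) The cone $C=\{(t,y)\in\mathbb R\times\ell_2:|y_n|\le nt\ \forall n\}$ has infinitely many facets through its vertex, and yet it is of type I. Indeed, (5) is clear when $w$ is the vertex. Otherwise the first coordinates of the $z^k$ are eventually bounded away from zero. The $z^k$ then lie on finitely many of the hyperplanes $y_n=\pm nt$. Each such hyperplane containing infinitely many $z^k$ also contains $w$, which gives (5).

iv) The ellipsoid $\{x\in\ell_2:\sum x_n^2/n^2\le1\}$ has no facets, and its polar $\{v:\sum n^2v_n^2\le1\}$ is compact. It is of type II.

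### 4.2 Balls

On balls, fast decay is not confined to the special operators $T_z$.

**Theorem 4.3.** *Let $B$ be uniformly convex and uniformly smooth, with $\dim B\ge2$, and let $C=B[0,1]$. For each regularizing function $f$ and each admissible rule, there is a residual set $Z\subset\partial C$ with the following property. Suppose that $T:B\to B^*$ is monotone and continuous, and that VIP$(T,C)$ has a solution $z\in Z$ with $T(z)\ne0$. Then every run following the rule satisfies*

$$\limsup_k\lambda_k^{1/k}<1\ \text{ if }\dim B<\infty,\qquad\lim_k\lambda_k^{1/k}=0\ \text{ if }\dim B=\infty.$$

*Proof.* If $\dim B<\infty$, let $Z=\{z\in G_f:\kappa(z)<\infty\}$. If $G_f\setminus Z$ were infinite, it would contain points $z^j\to w$ with $z^j\ne w$. By strict convexity they would satisfy (9), contradicting Proposition 3.10. So $G_f\setminus Z$ is finite, and $Z$ is residual.

If $\dim B=\infty$, let $Z=\{z\in G_f:\kappa(z)=0\}$ and $E_m=\{z\in G_f:\kappa(z)\ge1/m\}$. By Proposition 3.10, a weakly convergent sequence in $E_m$ has its limit on the sphere. By uniform convexity it converges in norm. Thus $E_m$ is relatively compact, and hence nowhere dense in the sphere. So $Z=G_f\setminus\bigcup_mE_m$ is residual.

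Now take $T$ and $z$ as in the statement. By monotonicity and Proposition 2.2,

$$0\le\langle T(z),\tilde x^k-z\rangle\le\langle v^k,\tilde x^k-z\rangle\to0.$$

Since $\langle T(z),z\rangle=-\|T(z)\|_*\ne0$, it follows that $\|\tilde x^k+z\|\to2$. Uniform convexity gives $\tilde x^k\to z$. Hence $x^k\to z$ and $v^k\to T(z)$. Apply Lemma 3.11 with $u=z$ and $a=\|T(z)\|_*/2$. □

We can also determine how far the rule $\rho_k(x)=1-\|x\|$ of [7] can be relaxed. Let $g(x)=1-\sqrt{1-\|x\|^2}$ on the unit ball. It is a regularizing function by [7, Proposition 4.7].

**Corollary 4.4.** *Let $B$ be as in Theorem 4.3, and let $\varphi:(0,1]\to(0,\infty)$ be bounded. The rule $\rho_k(x)=\varphi(1-\|x\|)$ is admissible for $g$ if and only if, as $t\downarrow0$,*

$$\varphi(t)=O(\sqrt t)\ \text{ when }\dim B<\infty,\qquad\varphi(t)=o(\sqrt t)\ \text{ when }\dim B=\infty.$$

*Proof.* We have $\|g'(x)\|_*=\|x\|/\sqrt{1-\|x\|^2}$. Hence $\kappa(z)=\limsup_{t\downarrow0}\varphi(t)/\sqrt{2t}$ at every $z\in\partial C$. The conditions are necessary because the set $Z$ in the preceding proof is nonempty. They are sufficient by Proposition 3.9. □

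## 5 Concluding remarks

We close with the main conclusions, for closed convex sets with nonempty interior in uniformly convex and uniformly smooth spaces, and with their limits.

Features:

- The single formula (7) gives a regularizing function on every such set, and (10) makes it satisfy H3(b). This settles the first open issue of [7] in these spaces.
- The same function satisfies H3(a) whenever any regularizing function does, namely on the sets of type I.
- On every other set, each admissible rule gives at least geometric decay on some unit problem. Compactness of the polar decides whether a positive ratio can be guaranteed.
- Outside type I, no choice of regularizing function lets H3(a) or H3(b) deliver parameters bounded away from zero. A positive answer to the second open issue of [7] must therefore use a different argument. Our results do not exclude one, and for subdifferentials such an argument is already in [7, Theorem 3.5].

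Open issues:

- Our rules see only $k$ and $x^k$. Theorem 3.8 covers arbitrary choices of $\{\rho_k\}$, but we have not determined the rates for rules that use all past iterates.
- Lemma 3.7(ii) uses finiteness of $f$ on $\partial C$, which is a standing assumption in [7]. What replaces Theorem 3.12 for barriers that are infinite on the boundary?

## References

[1] Azizian, W., Iutzeler, F., Malick, J., and Mertikopoulos, P. The rate of convergence of Bregman proximal methods: Local geometry vs. regularity vs. sharpness. arXiv:2211.08043 (2022).

[2] Burachik, R. S., and Iusem, A. N. A generalized proximal point algorithm for the variational inequality problem in a Hilbert space. *SIAM J. Optim. 8* (1998), 197–216.

[3] Burachik, R. S., and Scheimberg, S. A proximal point algorithm for the variational inequality problem in Banach spaces. *SIAM J. Control Optim. 39* (2001), 1633–1649.

[4] Censor, Y., and Zenios, S. A. Proximal minimization algorithm with D-functions. *J. Optim. Theory Appl. 73* (1992), 451–464.

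[5] Eckstein, J. Nonlinear proximal point algorithms using Bregman functions, with applications to convex programming. *Math. Oper. Res. 18* (1993), 202–226.

[6] Gárciga Otero, R., and Iusem, A. N. Inexact versions of proximal point and augmented Lagrangian algorithms in Banach spaces. *Numer. Funct. Anal. Optim. 22* (2001), 609–640.

[7] Gárciga Otero, R., and Iusem, A. N. Proximal methods with penalization effects in Banach spaces. Version of January 25, 2002.

[8] Kaplan, A., and Tichatschke, R. Interior proximal method for variational inequalities on non-polyhedral sets. *Discuss. Math. Differ. Incl. Control Optim. 27* (2007), 71–93.

[9] Klee, V. Some characterizations of convex polyhedra. *Acta Math. 102* (1959), 79–107.

[10] Pauwels, E. On the nature of Bregman functions. arXiv:2302.02689 (2023).

[11] Phelps, R. R. *Convex functions, monotone operators and differentiability.* Springer-Verlag, Berlin, 1989.

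[12] Solodov, M. V., and Svaiter, B. F. An inexact hybrid generalized proximal point algorithm and some new results on the theory of Bregman functions. *Math. Oper. Res. 25* (2000), 214–230.

[13] Tseng, P., and Bertsekas, D. P. Relaxation methods for problems with strictly convex costs and linear constraints. *Math. Oper. Res. 16* (1991), 462–481.
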